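# A Short Convergence Proof for the Smoothing Method for Mathematical Programs with Second-Order Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mathematical Program with Second-Order Cone Complementarity Constraints (MPSOCCC) can be approximated by smooth programs by smoothing the projection onto the cone. Ejiri proved that, as the smoothing parameter tends to zero, every accumulation point of their KKT points and multipliers satisfies the Clarke-type KKT conditions of the nonsmooth problem. The result concerns Chen–Mangasarian smoothing functions, continuously differentiable data, and upper-level constraints satisfying a linear independence assumption. Its proof compares explicit Jacobian matrices in six cases.

We prove the whole theorem without computing either of the Jacobians being compared. The smoothed projection is an average of exact projections along a single line, and the exact projection is differentiable at all but at most two points of that line. The required limit then follows from Jensen's inequality and the definition of Clarke's generalized Jacobian.

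## Contents

1. Introduction
2. Preliminaries
3. Smoothing as an average of projections
4. Optimality conditions and convergence
5. Concluding remarks

## 1 Introduction

Replacing the lower level of a bilevel program by its KKT conditions produces complementarity constraints. A standard way to handle them is to write them as a nonsmooth equation and solve a sequence of smooth approximations [6]. When the lower level is a second-order cone program, as happens in robust optimization, the resulting problem is a Mathematical Program with Second-Order Cone Complementarity Constraints (MPSOCCC). The nonsmooth equation then involves the projection onto the cone. Fukushima, Luo and Tseng [8] smoothed this projection by means of the scalar functions of Chen and Mangasarian [2].

Ejiri [4, Theorem 4] established the convergence of this method to stationary points of the MPSOCCC. The difficult step is to show that Jacobians of the smoothed projection approach Clarke's generalized Jacobian of the exact projection when the point and the smoothing parameter vary together. The proof in [4] imports explicit formulas for both objects and compares them in six cases, three of which are divided again.

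Yan and Fukushima [16] later obtained convergence to Clarke-stationary points for symmetric cones. Yamamura, Okuno, Hayashi and Fukushima [15] analyzed a smoothing SQP method for linear constraints under nondegeneracy. The closely related Jacobian consistency property was established for smoothing Newton methods in [9] for second-order cones and in [10] for symmetric cones.

A separate line of work smooths a function by averaging it. The scalar functions of [2] are averages of translates of $\max\{0,\cdot\}$, and convolution smoothing for variational inequalities is studied in [11, 13]. The principle that gradients of averages accumulate in the Clarke subdifferential is also well known; see [1, 5] and [12, Theorem 9.67]. We borrow both the scalar representation and this principle, and prove the forms that we need.

In this paper, we observe that the smoothing $\Pi_\mu$ of [8], although defined through spectral values, is itself an average of the projection $\Pi$:

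$$\Pi_\mu(z)=\mathbb E\,\Pi(z-\mu Te).$$

Here $e=(1,0,\dots,0)^\top$, and $T$ is a real random variable whose law depends on neither $z$ nor $\mu$. The average is taken along a line, so results on mollification by a density in $\Re^n$ do not apply directly. However, $\Pi$ is differentiable at all but at most two points of that line, which allows us to differentiate under the expectation. A single inequality, (9) below, then replaces the six cases of [4] and both imported formulas. We have not seen the theorem proved in this way, although our comparison with [16] is based on its announced result and not on its proof.

Section 2 states the problem and the facts about $\Pi$ that we use. Section 3 proves the averaging formula and the limit property of the Jacobians. Section 4 deduces the convergence theorem for continuously differentiable data under the linear independence assumption of [4]. Section 5 closes with two remarks.

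## 2 Preliminaries

Throughout, $\nabla F$ is the transposed Jacobian of $F$, vectors carry the Euclidean norm, and matrices carry the induced norm. We write $\alpha_+:=\max\{0,\alpha\}$.

### 2.1 The MPSOCCC

Let $\mathcal K^n:=\{(z_1,z_2)\in\Re\times\Re^{n-1}\mid z_1\ge\|z_2\|\}$, and let $\mathcal K:=\mathcal K^{l_1}\times\cdots\times\mathcal K^{l_s}\subseteq\Re^{n_2}$. The blocks of $y\in\Re^{n_2}$ are denoted by $y^i\in\Re^{l_i}$. For $v=(x,y,\eta,\zeta)\in\Re^{n_1}\times\Re^{n_2}\times\Re^{n_2}\times\Re^m$, put

$$L(v):=\nabla_y g(x,y)-\eta-A(x)^\top\zeta,\qquad h(x,y):=A(x)y+b(x).$$

The problem treated in [4] is

$$\begin{array}{rl}
\min & f(x,y)\\
\text{s.t.} & \tilde g(x)\le0,\quad \tilde h(x)=0,\\
& L(v)=0,\quad h(x,y)=0,\\
& y\in\mathcal K,\quad\eta\in\mathcal K,\quad y^\top\eta=0.
\end{array}$$

The functions $\tilde g:\Re^{n_1}\to\Re^p$ and $\tilde h:\Re^{n_1}\to\Re^q$ describe the upper-level constraints. The last two lines are the KKT conditions for minimizing $g(x,\cdot)$ subject to $h(x,y)=0$ and $y\in\mathcal K$.

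We take $f$, $\nabla_yg$, $A$, $b$, $\tilde g$ and $\tilde h$ to be continuously differentiable. For $\nabla_yg$, $A$ and $b$, this is implicit in [4], whose proof uses the continuity of $\nabla L$ and $\nabla h$.

### 2.2 Spectral factorization and projection

Each $z=(z_1,z_2)\in\Re\times\Re^{n-1}$ can be written as $z=\lambda_1u_1+\lambda_2u_2$, with spectral values and vectors

$$\lambda_j=z_1+(-1)^j\|z_2\|,\qquad u_j=\tfrac12\bigl(1,(-1)^jw\bigr),\qquad j=1,2. \tag{1}$$

Here $w=z_2/\|z_2\|$ if $z_2\ne0$, and $w$ is any unit vector otherwise. For $n=1$ we read (1) as $\lambda_j=z$ and $u_j=\frac12$. The Euclidean projection onto $\mathcal K^n$ is [8]

$$\Pi(z)=(\lambda_1)_+u_1+(\lambda_2)_+u_2. \tag{2}$$

We use the same symbol $\Pi$ in every dimension.

On the open sets $\{\lambda_2<0\}$, $\{\lambda_1>0\}$ and $\{\lambda_1<0<\lambda_2\}$, formula (2) reads $0$, $z$ and $\lambda_2u_2$, respectively. Since $z_2\neq0$ on the last set,

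$$\Pi\text{ is continuously differentiable wherever }\lambda_1\lambda_2\ne0. \tag{3}$$

As a projection onto a closed convex set, $\Pi$ is nonexpansive. In particular, $\|\nabla\Pi\|\le1$ wherever the derivative exists.

Clarke's generalized Jacobian, called the C-subdifferential in [4], is the nonempty compact convex set [3, Section 2.6]

$$\partial\Pi(z):=\operatorname{co}\Bigl\{\lim_{k\to\infty}\nabla\Pi(z^k)\Bigm| z^k\to z,\ \Pi\text{ is differentiable at every }z^k\Bigr\}. \tag{4}$$

No other description of this set will be needed.

### 2.3 Reformulation by the natural residual

The conditions $y\in\mathcal K$, $\eta\in\mathcal K$, $y^\top\eta=0$ hold exactly when $y^i=\Pi(y^i-\eta^i)$ for every $i$ [8]. The MPSOCCC is therefore the problem

$$\begin{array}{lrl}
\mathrm P_0: & \min & f(x,y)\\
& \text{s.t.} & \tilde g(x)\le0,\quad\tilde h(x)=0,\quad L(v)=0,\quad h(x,y)=0,\\
& & y^i-\Pi(y^i-\eta^i)=0\quad(i=1,\dots,s).
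\end{array}$$

## 3 Smoothing as an average of projections

Fix any continuously differentiable convex function $\hat g:\Re\to\Re$ such that

$$\lim_{\alpha\to-\infty}\hat g(\alpha)=0,\qquad\lim_{\alpha\to\infty}(\hat g(\alpha)-\alpha)=0,\qquad0<\hat g'<1. \tag{5}$$

For $\mu>0$, the smoothed projection of [8] is

$$\Pi_\mu(z):=\mu\hat g(\lambda_1/\mu)\,u_1+\mu\hat g(\lambda_2/\mu)\,u_2. \tag{6}$$

We also set $\Pi_0:=\Pi$. Problem $\mathrm P_\mu$ is obtained from $\mathrm P_0$ by replacing $\Pi$ with $\Pi_\mu$. The smoothing method computes KKT points of $\mathrm P_\mu$ while $\mu$ tends to zero.

We begin with the scalar representation that underlies [2]. The function $\hat g'$ is continuous and nondecreasing, and convexity gives

$$\hat g(\alpha)-\hat g(\alpha-1)\le\hat g'(\alpha)\le\hat g(\alpha+1)-\hat g(\alpha).$$

By (5), $\hat g'$ therefore tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Thus it is the distribution function of a real random variable $T$. Since $\hat g'$ is continuous, $T$ takes each single value with probability zero. Tonelli's theorem yields

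$$\mathbb E\,(\alpha-T)_+=\int_{-\infty}^{\alpha}\Pr(T\le t)\,dt=\int_{-\infty}^{\alpha}\hat g'(t)\,dt=\hat g(\alpha). \tag{7}$$

The next proposition transfers (7) to the cone.

**Proposition 1.** *For every $\mu>0$ and $z\in\Re^n$, the map $\Pi$ is almost surely differentiable at $Z:=z-\mu Te$, and*

$$\Pi_\mu(z)=\mathbb E\,\Pi(Z),\qquad\nabla\Pi_\mu(z)=\mathbb E\,\nabla\Pi(Z). \tag{8}$$

*In particular, $\|\nabla\Pi_\mu(z)\|\le1$.*

*Proof.* By (1), $Z$ has the same spectral vectors as $z$, and its spectral values are $\lambda_j-\mu T$. Hence (2) and (7) give

$$\mathbb E\,\Pi(Z)=\sum_{j=1}^2\mu\,\mathbb E\,(\lambda_j/\mu-T)_+\,u_j=\Pi_\mu(z).$$

Almost surely $T\notin\{\lambda_1/\mu,\lambda_2/\mu\}$, and then $\Pi$ is continuously differentiable at $Z$ by (3). For $d\ne0$, the identity just proved, applied at $z$ and $z+d$, gives

$$\frac{\|\Pi_\mu(z+d)-\Pi_\mu(z)-(\mathbb E\,\nabla\Pi(Z))^\top d\|}{\|d\|}\le\mathbb E\,\frac{\|\Pi(Z+d)-\Pi(Z)-\nabla\Pi(Z)^\top d\|}{\|d\|}.$$

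The quotient on the right is at most $2$ and tends to zero almost surely as $d\to0$. Bounded convergence proves the second identity. □

We now obtain the limit property on which the convergence theorem rests.

**Proposition 2.** *If $z^k\to z^*$, $\mu^k>0$ and $\mu^k\to0$, then*

$$\Pi_{\mu^k}(z^k)\to\Pi(z^*),\qquad\operatorname{dist}\bigl(\nabla\Pi_{\mu^k}(z^k),\partial\Pi(z^*)\bigr)\to0.$$

*Proof.* The continuous function $|\hat g(\alpha)-\alpha_+|$ vanishes at $\pm\infty$, so it is bounded by a constant $c$. By (2) and (6), $\|\Pi_\mu(z)-\Pi(z)\|\le2c\mu$ for all $z$. The first limit follows from the continuity of $\Pi$.

Put $Z^k:=z^k-\mu^kTe$. The distance to a convex set is a convex function, so (8) and Jensen's inequality give

$$\operatorname{dist}\bigl(\nabla\Pi_{\mu^k}(z^k),\partial\Pi(z^*)\bigr)\le\mathbb E\,\operatorname{dist}\bigl(\nabla\Pi(Z^k),\partial\Pi(z^*)\bigr). \tag{9}$$

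Almost surely, $\Pi$ is differentiable at every $Z^k$, and $Z^k\to z^*$. By definition (4), all accumulation points of the bounded sequence $\{\nabla\Pi(Z^k)\}$ then lie in $\partial\Pi(z^*)$. The distance under the expectation therefore tends to zero almost surely. It is at most $2$, so its expectation tends to zero by bounded convergence. □

## 4 Optimality conditions and convergence

The optimality conditions for $\mathrm P_0$ and $\mathrm P_\mu$ have a common form. For $\mu\ge0$, multipliers $(\delta,\theta,\rho,\sigma,\nu,\xi)$ and a block diagonal matrix $V=\operatorname{diag}(V_1,\dots,V_s)$, consider

$$\delta\nabla f+\nabla L\,\theta+\nabla h\,\rho+\begin{pmatrix}0\\(I-V)\sigma\\V\sigma\\0\end{pmatrix}+\nabla\tilde g\,\nu+\nabla\tilde h\,\xi=0, \tag{10}$$

$$\begin{gathered}
L(v)=0,\qquad h(x,y)=0,\qquad y^i=\Pi_\mu(y^i-\eta^i)\quad(i=1,\dots,s),\\
\tilde h(x)=0,\qquad\tilde g(x)\le0,\qquad\nu\ge0,\qquad\nu^\top\tilde g(x)=0.
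\end{gathered} \tag{11}$$

In (10), all gradients are taken with respect to $v=(x,y,\eta,\zeta)$ and evaluated at $v$.

- For $\mu>0$, the *KKT conditions for* $\mathrm P_\mu$ are (10)–(11) with $\delta=1$ and $V_i=\nabla\Pi_\mu(y^i-\eta^i)$.
- The *Fritz-John conditions for* $\mathrm P_0$ are (10)–(11) with $\mu=0$, some $V_i\in\partial\Pi(y^i-\eta^i)$, $\delta\ge0$, and multipliers that are not all zero.
- The *KKT conditions for* $\mathrm P_0$ are the Fritz-John conditions with $\delta=1$.

These are conditions (22), (11) and (17) of [4], respectively. The last two are written there with the partial C-subdifferentials of $y^i-\Pi(y^i-\eta^i)$, which are $I-\partial\Pi(y^i-\eta^i)$ and $\partial\Pi(y^i-\eta^i)$. We require the same $V_i$ in both places. Compared with allowing separate choices, this can only strengthen the conclusion of the theorem and weaken the following assumption, whose label we keep from [4].

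**A 7.** *At each Fritz-John point of $\mathrm P_0$, the gradients $\nabla\tilde h_j(x)$ $(j=1,\dots,q)$ and the gradients $\nabla\tilde g_i(x)$ with $\tilde g_i(x)=0$ together form a linearly independent family.*

We can now prove Theorem 4 of [4]. That theorem also assumes that the upper-level set is nonempty and compact (A1) and that the lower level is feasible (A2). Neither assumption is needed here. Its statement omits the multiplier $\xi^k$, so we make no boundedness assumption on $\{\xi^k\}$.

**Theorem 1.** *Let the data be continuously differentiable as in Section 2.1, let $\hat g$ be as in Section 3, and assume A7. Let $\mu^k>0$ and $\mu^k\to0$, and let $v^k$ satisfy the KKT conditions for $\mathrm P_{\mu^k}$ with multipliers $(\theta^k,\rho^k,\sigma^k,\nu^k,\xi^k)$. Then every accumulation point $(v^*,\theta^*,\rho^*,\sigma^*,\nu^*)$ of $\{(v^k,\theta^k,\rho^k,\sigma^k,\nu^k)\}$ satisfies the KKT conditions for $\mathrm P_0$, together with some $\xi^*\in\Re^q$.*

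*Proof.* Let $V^k$ be the matrix in (10) at step $k$. By Proposition 1, $\|V^k\|\le1$. Pass to a subsequence along which $(v^k,\theta^k,\rho^k,\sigma^k,\nu^k)$ converges to the given point and $V^k$ converges to some $V^*=\operatorname{diag}(V_1^*,\dots,V_s^*)$. Proposition 2, applied to each block, gives

$$(y^i)^*=\Pi\bigl((y^i)^*-(\eta^i)^*\bigr),\qquad V_i^*\in\partial\Pi\bigl((y^i)^*-(\eta^i)^*\bigr).$$

The other relations in (11) pass to the limit by continuity. Thus (11) holds at the limit with $\mu=0$.

The matrix $B:=\nabla\tilde h(x^*)$ has full column rank. Otherwise $B\xi=0$ for some $\xi\ne0$. This $\xi$, with all other multipliers zero, would make $v^*$ a Fritz-John point at which A7 fails.

Put $B_k:=\nabla\tilde h(x^k)$, so that $B_k\to B$. Every term of (10) other than $B_k\xi^k$ converges, and hence so does $B_k\xi^k$. For large $k$ we have $\xi^k=(B_k^\top B_k)^{-1}B_k^\top(B_k\xi^k)$, so $\xi^k$ converges to some $\xi^*$. Letting $k\to\infty$ in (10) gives (10) at the limit, with $\delta=1$ and $V=V^*$. □

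Assumption A7 served only to make $\{\xi^k\}$ converge. If the accumulation point is taken to include the $\xi$-component, the same proof works without it.

## 5 Concluding remarks

We have derived the convergence theorem of [4], for all block dimensions and the entire class (5), from the averaging formula (8). The formula also explains the convex combinations found by calculation in [4]. The weights $\gamma_1$, $1-\gamma_2$ and $\gamma_2-\gamma_1$ arising in its last case are the limiting probabilities that $Z^k$ lies in $\mathcal K^n$, in $-\mathcal K^n$, and in neither.

Section 3 uses little that is special to second-order cones. In a Euclidean Jordan algebra of rank $r$ with the trace inner product, every element has a spectral decomposition $z=\sum_{j=1}^r\lambda_ju_j$, where $\sum_ju_j$ is the identity $e$ [7]. The projection onto the cone of squares is $\sum_j(\lambda_j)_+u_j$, and it is continuously differentiable wherever no $\lambda_j$ vanishes [14]. With these facts in place of (1)–(3), and sums of $r$ terms in place of two, the proofs of Propositions 1 and 2 apply to that cone as well.
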